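\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assume}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\op}{_{\mathrm{op}}}
\newcommand{\KL}{\mathsf{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}
\title{A Separation Theorem for Semantic Communication\\ and Its Federated Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several federated learning (FL) schemes for image semantic communication let clients upload encoder feature vectors in place of model updates, so that the same symbols describe images and train the codec. We determine how far this is possible. Features reach the server free of charge, and the encoders, the server and the interaction are arbitrary. For a spiked Gaussian source and a Gaussian channel, we prove that the Fisher information at the server is controlled by $B+G/(2\tau)$. Here $B$ is the length of the model updates, $G$ is the total distortion of the features in excess of the Shannon limit, and $\tau$ is the water level. The number of features plays no role. This yields the minimax error up to constant factors, and with the exact constant in an asymptotic regime. In that regime, $2\tau$ units of excess distortion are worth one nat of model update, and it is optimal to code images and gradients separately. A codec trained only on its own traffic has minimax regret of order $\sqrt T$ over $T$ images, against $\log T$ with model updates. A form of the information bound holds for general sources and memoryless channels.
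\end{abstract}

\section{Introduction}
Image semantic communication (ISC) uses a learned joint source-channel coding (JSCC) autoencoder. The encoder turns an image into a short feature vector, and the decoder reconstructs the image from a noisy copy of that vector. When the image distribution changes, the pair must be retrained. Federated learning (FL) does this without collecting the images at the parameter server (PS), but a model update is much larger than a feature vector.

Several studies have therefore tried to train the codec from features. For example, \cite{xu} exchanges features for distillation. In FedSFR, Huh, Kim and Choi \cite{fedsfr} let some clients upload sparsified updates and the others upload features, on which the PS runs a feature reconstruction (FR) step. They later extended the method to digital links \cite{fedsfr2} and to differential privacy \cite{fedsfr3}. The premise is that features transfer a client's knowledge to the PS. However, the analysis in \cite{fedsfr} assumes that the FR step points in a useful direction, and the experimental evidence is mixed. In \cite{fedsfr}, more feature clients give faster early progress but lower final quality. In the experiments of Chen \emph{et al.} \cite{chen}, the FR step improves the model in about $3\%$ of the rounds. This leaves a basic question: \emph{how much can any server learn about the best codec from features that must also describe the images?}

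Existing bounds do not answer it. Barnes and \"Ozg\"ur \cite{barnes} bound the Fisher information of a transcript by its mutual information with the data, which credits every feature with the full channel capacity. Bounds for compressive and bandit principal component analysis \cite{saad,kotlowski,blanchard} concern prescribed linear or quadratic measurements. In contrast, a locally trained nonlinear encoder can hide any statistic of its dataset in its output. Closest in spirit are the results that the posterior of a good code approaches the backward test channel in normalized relative entropy \cite{schieler,kostina}, and the study of estimation from optimally compressed data \cite{kipnis}. They describe codes at the Shannon limit. To our knowledge, the optimal trade-off between leaving that limit and learning the codec has not been determined.

Our contributions are as follows:
\begin{itemize}
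\item For a spiked Gaussian source, we bound the Fisher information of every interactive protocol in terms of $Q=B+G/(2\tau)$, independently of the number of features (\textbf{Theorem \ref{thm:fisher}}). Thus, only the capacity that the features fail to spend on the images can be used for training.
\item We prove a separation theorem. With $N$ codec parameters and $m$ images per client, the minimax error is asymptotic to an explicit constant times $N^2/(mQ)$, and separate coding of images and gradients attains it (\textbf{Theorem \ref{thm:exact}}). Outside the asymptotic regime, we find the minimax distortion over all nonlinear codecs up to constant factors (\textbf{Theorem \ref{thm:rate}}).
\item We determine, for every update budget, the minimax regret of a codec that is trained while in service (\textbf{Theorem \ref{thm:regret}}).
\item We extend the information bound to general sources, distortion measures and memoryless channels, and identify distribution shifts that good features cannot reveal (\textbf{Theorem \ref{thm:general}}).
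\end{itemize}

\section{System Model}
This section describes the communication model and the class of FL protocols. TABLE \ref{tab} lists the main notation. Logarithms are natural, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|\op$ is the operator norm. The constants $c,C>0$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the parameters $\lambda$ and $\gamma$ below.

\begin{table}[t]
\caption{Notation.}\label{tab}
\centering
\begin{tabular}{cl}
\hline
\textbf{Notation} & \textbf{Description}\\ \hline
$n$ / $d$ & Dimension of an image / a feature vector, $n\ge 2d$\\
$N=d(n-d)$ & Number of codec parameters\\
$K$ / $m$ & Number of clients / images per client\\
$T=Km$ & Total number of images\\
$L$ & $m+d$\\
$F$ ($\cF$) & Number (Set) of images whose features are uploaded\\
$B$ & Expected total length of the model updates, in nats\\
$G$ & Total excess distortion of the features\\
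$Q$ & $B+G/(2\tau)$\\
$\tau$ / $\nu$ & $\lambda/(1+\gamma)$ \ / \ $(\lambda-1)^2/\lambda$\\ \hline
\end{tabular}
\end{table}

\subsection{Image Semantic Communication}
An image is a vector $\mathbf x\sim\mathcal N(0,\Sigma)$ in $\R^n$, where $\Sigma=I+(\lambda-1)P$ and $P$ is an unknown orthogonal projector of rank $d$. An outdated codec uses the first $d$ coordinate vectors, which form the matrix $E_0\in\R^{n\times d}$. The true subspace is within $45^\circ$ of this one. That is, $P=P(\Theta)$ projects onto the columns of
\[
U=\begin{bmatrix}I\\ \Theta\end{bmatrix}R_1,\qquad\text{with complement}\qquad
U_\perp=\begin{bmatrix}-\Theta\tp\\ I\end{bmatrix}R_2,
\]
where $\Theta\in\R^{(n-d)\times d}$, $\|\Theta\|\op\le1$, $R_1=(I+\Theta\tp\Theta)^{-1/2}$ and $R_2=(I+\Theta\Theta\tp)^{-1/2}$. The semantic part $\mathbf a=U\tp\mathbf x\sim\mathcal N(0,\lambda I)$ and the residual $\mathbf z=U_\perp\tp\mathbf x\sim\mathcal N(0,I)$ are independent. For any $\Theta$, differentiation gives
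\begin{equation}\label{eq:dP}
\mathrm dP=U_\perp R_2\,\mathrm d\Theta\,R_1U\tp+(U_\perp R_2\,\mathrm d\Theta\,R_1U\tp)\tp .
\end{equation}
The error of a rank-$d$ projector $\hat P$ is
\[
\ell(\hat P,P)=\tfrac12\|\hat P-P\|^2=\|(I-\hat P)U\|^2=\textstyle\sum_i\sin^2\theta_i\le d,
\]
where the $\theta_i$ are the principal angles. The function $\sqrt\ell$ is a metric, and by \eqref{eq:dP} the map $\Theta\mapsto P(\Theta)$ is $1$-Lipschitz for it.

A feature vector $\mathbf s\in\R^d$ has average power at most $\gamma$ per symbol and is received as $\mathbf y=\mathbf s+\mathbf n$, with $\mathbf n\sim\mathcal N(0,I)$. The capacity per symbol is $\mathsf C_1=\frac12\log(1+\gamma)$.

\begin{assume}\label{as:water}
The water level $\tau=\lambda/(1+\gamma)$ is larger than $1$.
\end{assume}

This assumption, in force through Section \ref{sec:analysis}, says that the residual is not worth transmitting. For $\hat P=VV\tp$ with $V\tp V=I$, the \emph{linear codec} is $\mathbf s=\sqrt{\gamma/\lambda}\,V\tp\mathbf x$, $\hat{\mathbf x}=\frac{\sqrt{\gamma\lambda}}{1+\gamma}V\mathbf y$. It meets the power constraint, and direct calculation gives
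\begin{equation}\label{eq:linear}
\E\|\mathbf x-\hat{\mathbf x}\|^2=D^*+(\lambda-1)\big(1-(1+\gamma)^{-2}\big)\,\ell(\hat P,P),\qquad D^*=d\tau+n-d .
\end{equation}
By reverse water-filling, $D^*$ is the Shannon limit. Hence, as in \cite{goblick}, the linear codec with $\hat P=P$ is optimal among all codes.

\subsection{Federated Learning}
Client $k$ holds $m$ independent images, the rows of $X_k$, and the clients are independent. Put $A_k=X_kU$ and $Z_k=X_kU_\perp$, and stack these into $X$, $A$ and $Z$. A protocol fixes a set $\cF$ of $F$ images, of which the subset $\cF_k$ belongs to client $k$. It runs for an arbitrary but bounded number of steps. At each step, the history selects a client and one of two actions:
\begin{itemize}
\item The client sends a \emph{feature vector} through the Gaussian channel. In total, client $k$ does this $|\cF_k|$ times, with expected energy at most $\gamma d|\cF_k|$.
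\item The client sends a \emph{model update}, which is a word of a binary prefix code, without error. Each bit counts as $\log2$ nats.
\end{itemize}
Either input may be any function of the client's whole dataset, its private randomness and the history. The transcript $\Pi$ consists of the public randomness and all that the PS receives, and every client can read it. This class allows any architecture, local training, sparsification and error feedback. As in the FR step of \cite{fedsfr}, the PS does not use the images behind the features.

A protocol is \emph{$(G,B)$-admissible}, for $G,B\ge0$, if for every $P$ the updates have expected total length at most $B$ and
\begin{equation}\label{eq:G}
\E\big\|A_\cF-\E[A_\cF\mid\Pi]\big\|^2\le Fd\tau+G .
\end{equation}
This is a weak requirement on the features, since the decoder in \eqref{eq:G} knows $P$ and the entire transcript. \textbf{Lemma \ref{lm:budget}} shows that a small excess distortion on the full images implies it.

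Let $\ell^*(G,B)=\inf\sup_P\E\,\ell(\hat P(\Pi),P)$, where the infimum is over all admissible protocols and estimators. It includes the choice of $\cF$, so features cost nothing. Define $e^*(G,B)$ in the same way when the PS outputs an arbitrary codec that meets the power constraint, and the loss is $\E\|\mathbf x-\hat{\mathbf x}\|^2-D^*$ on a fresh image.

We also consider \emph{online} protocols, which serve the clients once each, in order. Client $k$ sends $m$ feature vectors. The receiver then forms $\hat X_k$ from the transcript so far, and afterwards the client may send a model update. With expected total update length at most $B$, the minimax regret is
\[
\mathrm{Reg}^*(B)=\inf\sup_P\sum_{k=1}^K\big(\E\|X_k-\hat X_k\|^2-mD^*\big).
\]

\begin{assume}\label{as:size}
$m\le n$ and $\log K\le L$.
\end{assume}

The first condition means that no client can learn the codec accurately on its own. Both hold for the dimensions used in \cite{fedsfr}, namely $n=3072$, $d=256$, $m=800$ and $K=50$.

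\section{FL with Separate Coding}\label{sec:scheme}
In this section, we construct protocols in which each symbol carries either an image or a training statistic. We assume $m\le n$.

Both protocols use the following \emph{scalar link}. Let $w$ be a real random variable with $\E w^2\le\sigma^2$, where $\sigma$ is known. The client may send $\sqrt\gamma\,w/\sigma$ as one feature symbol. Alternatively, it may round $w$ at random and without bias to $\sigma\mathbb Z$, and send the result in unary with $O(1)$ nats on average. In both cases the PS obtains $w$ plus an error that is conditionally centered and has conditional variance $O(\sigma^2)$.

\subsection{An Order-Optimal Protocol}
A \emph{packet} consists of at most $d$ uses of the scalar link. It costs either $O(d)$ nats or one feature vector. In the second case one image is left undescribed, which adds at most $d(\lambda-\tau)$ to $G$.

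\begin{lemma}\label{lm:packets}
From $t\ge1$ packets, divided as evenly as possible among $k$ clients, the PS can compute $\hat P$ with
\[
\E\,\ell(\hat P,P)\lesssim\frac{N^2}{Ldt}+\frac N{mk}.
\]
\end{lemma}
\begin{proof}
To send $\mathbf v\in\R^p$ with $\E\|\mathbf v\|^2\le\sigma^2p$ in $q\le p$ uses of the link, draw $q$ independent uniform coordinates publicly and send them. The PS adds the received values in their positions and multiplies by $p/q$. The result satisfies
\[
\E[\hat{\mathbf v}\mid\mathbf v]=\mathbf v,\qquad \E[\|\hat{\mathbf v}\|^2\mid\mathbf v]\lesssim(p/q)(\|\mathbf v\|^2+\sigma^2p).
\]

For client $i$, put $\xi_i=X_i\tp X_iE_0/m$. Its mean is $\Sigma E_0$ and its total variance is $O(nd/m)$. Since $m\le n$, also $\E\|\xi_i\|^2\lesssim nd/m$. If $m\ge d$, a packet sends $\xi_i$ with $q=d$, which gives an estimate $\zeta$ with $\E\|\zeta\|^2\lesssim n^2d/m$. If $m<d$, the client picks a uniform local image $\mathbf x$ and sends $\mathbf x$ and $E_0\tp\mathbf x$ independently, each with $q=\lfloor d/2\rfloor$. The outer product $\zeta$ of the two estimates has $\E\|\zeta\|^2\lesssim n^2$. In both cases $\E[\zeta\mid X_i]=\xi_i$ and $\E\|\zeta\|^2\lesssim N^2/(Ld)$.

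The packets are independent given the data, and at most $t^2/k$ ordered pairs of distinct packets share a client. Their average $\bar\zeta$ therefore satisfies $\E\|\bar\zeta-\Sigma E_0\|^2\lesssim N^2/(Ldt)+N/(mk)$. Let the range of $\hat P$ contain the columns of $\bar\zeta-E_0$. Since $\Sigma E_0-E_0=(\lambda-1)UR_1$ and $R_1\succeq I/\sqrt2$,
\[
\tfrac12(\lambda-1)^2\ell(\hat P,P)\le\|(I-\hat P)(\Sigma E_0-\bar\zeta)\|^2\le\|\bar\zeta-\Sigma E_0\|^2.\qedhere
\]
\end{proof}

\subsection{An Asymptotically Optimal Protocol}
To reach the exact constant, a client should describe a block of images slightly more coarsely and use the freed symbols for a gradient. We code both with Shannon's random spherical codebook. The use of rotational symmetry to remove the bias is known from distributed mean estimation \cite{drive}.

\begin{lemma}\label{lm:sphere}
Let $p\to\infty$ and $b/\log p\to\infty$. A unit vector $\mathbf u\in\R^p$ can be sent with $(1+o(1))b$ nats, or with $(1+o(1))b/\mathsf C_1$ feature symbols, so that the PS obtains a unit vector $\hat{\mathbf u}$ with $\E\hat{\mathbf u}=\alpha\mathbf u$. Here $\alpha>0$ is known, does not depend on $\mathbf u$, and satisfies $\alpha^2\ge(1-o(1))(1-e^{-2b/p})$.
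\end{lemma}
\begin{proof}
Draw $M=\lceil e^b\rceil$ independent uniform unit vectors publicly, and send the index of the one closest to $\mathbf u$. By symmetry, $\E\hat{\mathbf u}=\alpha\mathbf u$ with $\alpha=\E\langle\hat{\mathbf u},\mathbf u\rangle$. Put $t=(1-e^{-2(b-\log p)/p})^{1/2}$. A spherical cap has at least the area of its base, so each codeword has inner product at least $t$ with $\mathbf u$ with probability at least
\[
(1-t^2)^{(p-1)/2}/\sqrt{2\pi p}\ge e^{-b}\sqrt{p/(2\pi)}.
\]
Hence $\alpha\ge t(1-e^{-\sqrt{p/(2\pi)}})-2^{-M}=(1-o(1))t$. By concavity, $t^2\ge(1-o(1))(1-e^{-2b/p})$.

The index is uniform. By the channel coding theorem, it can be sent in $(1+o(1))b/\mathsf C_1$ symbols with error probability $p_e\to0$. Given the index, the other codewords are exchangeable, and the sum of all $M$ codewords has mean zero. Channel errors therefore multiply $\alpha$ by $1-p_e-p_e/(M-1)$.
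\end{proof}

The asymptotic regime is any sequence of problems with fixed $(\lambda,\gamma)$ such that
\begin{equation}\label{eq:regime}
m\le n,\qquad d+\log K=o(m),\qquad N^2/m=o(Q),\qquad Q=o(Td).
\end{equation}
The third condition makes the error tend to zero. The fourth says that $Q$ is small compared with the capacity of the features of all $T$ images.

\begin{lemma}\label{lm:sharp}
Under \eqref{eq:regime}, $\ell^*(G,B)\le(1+o(1))N^2/(2\nu mQ)$.
\end{lemma}
\begin{proof}
Put $\varepsilon=N^2/(mQ)\to0$. We have $N\ge md/2\to\infty$ and $Q/N\to\infty$. Also $n^2d/m^2=o(K)$, so $K\to\infty$ and $\log N=o(m)$. We can thus choose integers $j=o(m)$ with $j/\log N\to\infty$ and $Q/(jd)=o(K)$. Fix a small $\delta>0$, and put $p=jd$ and $b=\delta p$. Then $b=o(N)$. All estimates below are uniform in $P$.

\texttt{Step 1} (rough estimate). Run \textbf{Lemma \ref{lm:packets}} independently on three disjoint groups of $\lfloor K/6\rfloor$ clients. Each group uses a fraction $\delta/3$ of the budgets, which pays for $t\asymp\delta Q/d=o(T)$ packets. Since $N/T=o(\varepsilon)$, each estimate has expected error $O(\varepsilon/\delta)$. Let $VV\tp$ be a member of the closest pair of estimates, and put $\ell_1=\ell(VV\tp,P)$. By the triangle inequality, $\ell_1$ is at most nine times the median of the three errors. The squared median is at most the sum of the pairwise products, so independence gives
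\begin{equation}\label{eq:rough}
\E\ell_1^2\lesssim(\varepsilon/\delta)^2=o(\varepsilon).
\end{equation}

\texttt{Step 2} (gradients). Complete $V$ to an orthogonal matrix $[V\ V_\perp]$. An unused client computes $\xi=V_\perp\tp X_k\tp X_kV/m$, which has $N$ entries. Given $V$, its mean is $\Gamma=(\lambda-1)V_\perp\tp PV$, and
\[
\E[\|\xi\|^2\mid V]=(1+\tfrac1m)\|\Gamma\|^2+\tfrac1m\tr(V\tp\Sigma V)\tr(V_\perp\tp\Sigma V_\perp).
\]
Here $\|\Gamma\|^2\lesssim\ell_1$, and the two traces are at most $\lambda d$ and $n-d+(\lambda-1)\ell_1$. Thus $\E\|\xi\|^2\le(1+o(1))\lambda N/m$. The client sends $\xi/\|\xi\|$ by \textbf{Lemma \ref{lm:sphere}} with parameter $b$. It sends $\|\xi\|$ over the scalar link $\lceil1/\delta\rceil$ times, with $\sigma^2=2\lambda N/m$. Let $\zeta$ be the average received norm times $\hat{\mathbf u}/\alpha$. Since $\alpha^2\ge(1-o(1))2b/N$, eventually
\begin{equation}\label{eq:zeta}
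\E[\zeta\mid V]=\Gamma,\qquad \E\|\zeta\|^2\le(1+O(\delta))\frac{\lambda N^2}{2mb}.
\end{equation}

\texttt{Step 3} (cost). As a model update, this message costs $(1+o(1))b$ nats. Alternatively, the client puts $j$ images in $\cF_k$ and uses $(1+o(1))b/\mathsf C_1$ of their $p$ feature symbols for the message. On the other symbols it sends the direction of $A'=X_{\cF_k}V$ by \textbf{Lemma \ref{lm:sphere}}, with parameter $(\mathsf C_1-\delta-o(1))p$. Let $\hat{\mathbf u}'$ and $\alpha'$ be the resulting vector and factor.

Aligning principal vectors gives an orthogonal matrix $O$, determined by $V$ and $P$, with $\|V-UO\|^2\le2\ell_1$. Hence $\E\|A'-A_{\cF_k}O\|^2\le2\lambda j\,\E\ell_1=o(p)$. In particular, $\E\|A'\|^2\sim\lambda p$ and $\E\|A'\|\sim\sqrt{\lambda p}$. It follows that
\[
\E\|A'-\alpha'\sqrt{\lambda p}\,\hat{\mathbf u}'\|^2=\lambda p(1-\alpha'^2)+o(p)\le p\tau e^{2\delta}+o(p).
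\]
The decoder in \eqref{eq:G} knows $O$. So this client adds at most $p\tau(e^{2\delta}-1)+o(p)=(1+O(\delta))2\tau b$ to $G$. The remaining budgets therefore pay for $(1-O(\delta))Q/b$ clients in total. This number is $o(K)$, so enough unused clients exist.

\texttt{Step 4} (aggregation). Let $\hat H$ be the average of their messages $\zeta$, divided by $\lambda-1$, and put $H=V_\perp\tp PV$. The messages are independent given $V$, so \eqref{eq:zeta} gives
\[
\E\|\hat H-H\|^2\le(1+O(\delta))\,\varepsilon/(2\nu).
\]
Let $P_V(H)$ be the projector onto the columns of $V+V_\perp H$. The PS outputs $\hat P=P_V(\hat H)$, and the Lipschitz property gives $\ell(\hat P,P_V(H))\le\|\hat H-H\|^2$. In a principal plane where $P$ makes angle $\theta$ with $V$, the projector $P_V(H)$ makes angle $\arctan(\sin\theta\cos\theta)$ on the same side. The two angles differ by $O(\sin^3\theta)$, so $\ell(P_V(H),P)\lesssim\ell_1^2$. By \eqref{eq:rough} and Minkowski's inequality, $\E\,\ell(\hat P,P)\le(1+O(\delta))\varepsilon/(2\nu)$ eventually. Now let $\delta\to0$.
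\end{proof}

\section{Minimax Analysis}\label{sec:analysis}
In this section, we show that no joint design improves on these protocols. The gradient that rotates the codec is a product of the semantic part and the residual. A feature that describes the semantic part well has no capacity left for the residual, even for a receiver that is later told the semantic part. The next lemma makes this precise.

\begin{lemma}\label{lm:budget}
Fix $P$ and a protocol whose updates have expected length at most $B$. Let $\hat X$ be any reconstruction of $X_\cF$ from $\Pi$ with finite distortion, and put
\[
g=\E\|A_\cF-\hat XU\|^2-Fd\tau,\qquad u=\E\|\hat XU_\perp\|^2,\qquad e=\E\|X_\cF-\hat X\|^2-FD^* .
\]
Then $\bar Z=\E[Z\mid A,\Pi]$ satisfies
\begin{equation}\label{eq:budget}
\E\|\bar Z\|^2\le2I(Z;\Pi\mid A)\le2B+g/\tau .
\end{equation}
Moreover, $g\le\frac\tau{\tau-1}(e+2B)$. If $B=0$, then $g\ge0$ and $g+u\lesssim e$.
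\end{lemma}
\begin{proof}
Expand $I(X;\Pi)$ over the steps by the chain rule. Given the history, an update contributes at most its expected length. A feature of conditional expected energy $w$ contributes at most $\frac d2\log(1+w/d)$. Jensen's inequality over the $F$ feature steps gives $I(X;\Pi)\le B+Fd\,\mathsf C_1$. On the other hand, the Gaussian rate-distortion function gives, for $F>0$,
\[
I(A;\Pi)\ge\frac{Fd}2\log\frac{Fd\lambda}{Fd\tau+g}\ge Fd\,\mathsf C_1-\frac g{2\tau},
\]
and the outer inequality is trivial for $F=0$. In $I(Z;\Pi\mid A)=I(X;\Pi)-I(A;\Pi)$ the terms $Fd\,\mathsf C_1$ cancel, which proves the second inequality of \eqref{eq:budget}. The first holds because $Z$ is standard Gaussian given $A$, and a law with mean $\mathbf v$ has divergence at least $\|\mathbf v\|^2/2$ from the standard Gaussian.

Finally, $e=g+u-2\E\langle\bar Z_\cF,\hat XU_\perp\rangle\ge g+u-2\sqrt{u(2B+g/\tau)}$. Minimizing over $u$ gives $e\ge g-2B-g/\tau$. For $B=0$, \eqref{eq:budget} gives $g\ge0$, and the same inequality gives $e\ge(1-\tau^{-1/2})(g+u)$.
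\end{proof}

Put $\kappa=1-1/\lambda$, so that $\Sigma^{-1}=I-\kappa P$ and $\nu=\kappa^2\lambda$. By \eqref{eq:dP}, the score of the data with respect to $\Theta$ is
\[
S=\sum_kS_k,\qquad S_k=\kappa R_2Z_k\tp A_kR_1 .
\]
The trace of the Fisher information of the transcript is $J=\E\|\E[S\mid\Pi]\|^2$.

\begin{thm}\label{thm:fisher}
Let $\Lambda=(\sqrt m+\sqrt d+\sqrt{2\log K})^2$. For every $(G,B)$-admissible protocol and every $P$,
\[
J\le\min\Big\{\nu TN,\ 2\nu\big(\sqrt{\Lambda Q}+\sqrt N\big)^2\Big\},\qquad Q=B+\frac G{2\tau}.
\]
\end{thm}
\begin{proof}
The first bound follows from $\E\|S\|^2\le\nu TN$. For the second, note that the clients are independent given any history, and that a step changes only the posterior of the client who speaks. The conditional expectations of the $S_k$ given the history are therefore martingales that start at zero and never move at the same step. They are orthogonal, and as in \cite{barnes},
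\begin{equation}\label{eq:orth}
J=\sum_k\E\|\E[S_k\mid\Pi]\|^2 .
\end{equation}
Conditioning further on $A$ gives $J\le\kappa^2\sum_k\E\|\bar Z_k\tp A_k\|^2$.

Let $M_k$ be the projector onto the column space of $A_k$, and put $w_k=(\|A_k\|\op/\sqrt\lambda-\sqrt\Lambda)_+$. Then
\[
\|\bar Z_k\tp A_k\|\le\|A_k\|\op\|M_k\bar Z_k\|\le\sqrt\lambda\,\big(\sqrt\Lambda\,\|\bar Z_k\|+w_k\|M_k\bar Z_k\|\big).
\]
The operator norm of a standard Gaussian $m\times d$ matrix has mean at most $\sqrt m+\sqrt d$, and exceeds $\sqrt m+\sqrt d+t$ with probability at most $e^{-t^2/2}$ \cite{davidson}. Hence $\Pr(w_k>t)\le e^{-t^2/2}/K$ and $\E w_k^2\le2/K$. By Jensen's inequality, $\E[\|M_k\bar Z_k\|^2\mid A]\le\E[\|M_kZ_k\|^2\mid A]\le N$. Thus $\sum_k\E\,w_k^2\|M_k\bar Z_k\|^2\le2N$. \textbf{Lemma \ref{lm:budget}}, applied to the decoder in \eqref{eq:G}, gives $\sum_k\E\|\bar Z_k\|^2\le2Q$. Minkowski's inequality completes the proof.
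\end{proof}

The bound in \textbf{Theorem \ref{thm:fisher}} does not contain $F$. For example, with $d=256$ and $\gamma=100$, a feature vector occupies about $852$ bits of capacity. If it describes the semantic part to within $0.1$\,dB of the Shannon limit, it adds at most about $4.3$ bits to $Q$.

Next, we turn the information bound into a bound on the error. Part (a) below is the van Trees inequality \cite{gill}. Part (b) adapts its proof to nonlinear codecs, which need not define any subspace.

\begin{lemma}\label{lm:trees}
For $0<r\le1/2$ there is a prior $\pi_r$ on $\{\|\Theta\|\op\le r\}$ with the following properties. Expectations include the prior, and $\bar J$ is the prior mean of $J$.
\begin{itemize}
\item[(a)] Every estimator satisfies $\E\,\ell(\hat P(\Pi),P)\ge(1-3r^2)^2N^2/(\bar J+CNn/r^2)$.
\item[(b)] Let $r$ be a sufficiently small constant. Suppose that a batch $X'$ of $m'\le n$ fresh images is sent with $m'$ feature vectors, by any code that depends on $\Pi$ and meets the power constraint for every $P$. Then
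\[
\E\|X'-\hat X\|^2-m'D^*\gtrsim m'N^2/(\bar J+Nn).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Start from independent $\mathcal N(0,r^2/(64n))$ entries, for which $\|\Theta\|\op\le r/2$ with probability at least $1/2$. Multiply this density by $\chi(\|\Theta\|\op)^2$ and normalize. Here $\chi$ is $1$ on $[0,r/2]$, linear on $[r/2,r]$, and $0$ beyond $r$. The resulting $\pi_r$ is Lipschitz and compactly supported. Since $\|\cdot\|\op$ is $1$-Lipschitz, $\E\|\nabla\log\pi_r\|^2\lesssim Nn/r^2$. The score has conditional mean zero, so
\[
S_0=\nabla\log\pi_r+\E[S\mid\Pi,\Theta]\quad\text{satisfies}\quad\E\|S_0\|^2\le\bar J+CNn/r^2 .
\]

Let $S'$ be the score of $X'$, with $S'=0$ in part (a). Both $\Pi$ and $\hat X$ are fixed functions of the images and of randomness whose law does not depend on $\Theta$. For a matrix $\Phi(\Theta;\Pi,X',\hat X)$ that is smooth in $\Theta$, integration by parts in $\Theta$ gives
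\begin{equation}\label{eq:parts}
-\E\dv_\Theta\Phi=\E\langle\Phi,\nabla\log\pi_r+S+S'\rangle=\E\langle\Phi,S_0+S'\rangle .
\end{equation}
The second equality holds because $(X',\hat X)$ is independent of $X$ given $(\Pi,\Theta)$. We may assume $\E\|\hat X\|^2<\infty$, and then all the integrals below converge absolutely by the Cauchy--Schwarz inequality.

(a) The lower left block of $P$ is $\psi(\Theta)=\Theta(I+\Theta\tp\Theta)^{-1}$. Its derivative is within $3r^2$ of the identity map in operator norm, so $\dv\psi\ge(1-3r^2)N$. Let $\Phi$ be the lower left block of $\hat P-P$. Then $\|\Phi\|^2\le\ell(\hat P,P)$, and Cauchy--Schwarz in \eqref{eq:parts} proves the claim.

(b) Let $g,u,e$ be the quantities of \textbf{Lemma \ref{lm:budget}} for the batch $X'$, averaged over the prior. For fixed $P$, the transcript is independent of $X'$ and acts as public randomness. The case $B=0$ of that lemma thus gives $g\ge0$ and $g+u\lesssim e$. Since $N/n\le d$, we may assume $e\le cm'd$ for a small constant $c$.

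Let the subscripts $1$ and $2$ denote the first $d$ and the last $n-d$ columns. We have $X'_1=X'UR_1-X'U_\perp R_2\Theta$, and the same identity holds for $\hat X_1$. Therefore
\[
\E\|X_1'\|^2\ge\frac{m'd\lambda}{1+r^2},\qquad
\big(\E\|X'_1-\hat X_1\|^2\big)^{1/2}\le\sqrt{m'd\tau+g}+r\sqrt{m'd}+r\sqrt u .
\]
Because $\tau<\lambda$, for small $r$ and $c$ these imply
\[
\E\langle\hat X_1,X'_1\rangle=\E\|X_1'\|^2-\E\langle X_1'-\hat X_1,X_1'\rangle\gtrsim m'd .
\]
Put $\Delta=\hat X_2-\hat X_1\Theta\tp=\hat XU_\perp R_2^{-1}$, so that $\E\|\Delta\|^2\le2u$. For $\Phi=\Delta\tp X_1'$ we have $-\dv\Phi=(n-d)\langle\hat X_1,X_1'\rangle$. Hence \eqref{eq:parts} yields
\[
m'N\lesssim\E\langle\Delta,X_1'(S_0+S')\tp\rangle\le\big(2u\,\E\|X_1'(S_0+S')\tp\|^2\big)^{1/2}.
\]
Given $\Theta$, the batch is independent of $S_0$, so $\E\|X_1'S_0\tp\|^2\le\lambda m'\E\|S_0\|^2$. The Gaussian moment bounds $\E\|X_1'\|\op^4\lesssim n^2$ and $\E\|S'\|^4\lesssim(m'N)^2$ give $\E\|X_1'(S')\tp\|^2\lesssim m'Nn$. We conclude that $e\gtrsim u\gtrsim m'N^2/(\bar J+Nn)$.
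\end{proof}

\begin{thm}[Separation]\label{thm:exact}
Under \eqref{eq:regime},
\[
\ell^*(G,B)=(1+o(1))\,\frac{\lambda}{(\lambda-1)^2}\cdot\frac{N^2}{m\,(2B+G/\tau)} .
\]
In particular, $\ell^*(G,B)\sim\ell^*(0,B+G/(2\tau))$, and the latter is attained asymptotically without any features.
\end{thm}
\begin{proof}
The upper bound is \textbf{Lemma \ref{lm:sharp}}. Under \eqref{eq:regime}, $\Lambda\sim m$ and $Nn\le2N^2=o(mQ)$. \textbf{Theorem \ref{thm:fisher}} and \textbf{Lemma \ref{lm:trees}}(a) then give $\ell^*\ge(1-3r^2)^2(1-o(1))N^2/(2\nu mQ)$ for each fixed $r$. Let $r\to0$.
\end{proof}

According to \textbf{Theorem \ref{thm:exact}}, the best use of features for training is to describe the images more coarsely and to put compressed gradients in the freed symbols. The optimal PS ignores the symbols that describe images. Neither FR nor any other processing of them can improve even the leading constant. Up to constant factors, this conclusion needs no asymptotics and holds for arbitrary output codecs.

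\begin{thm}\label{thm:rate}
Under \emph{\textbf{Assumption \ref{as:size}}}, for all $G,B\ge0$,
\[
e^*(G,B)\asymp\ell^*(G,B)\asymp\min\Big\{d,\ \frac NT+\frac{N^2}{L\,(B+\min\{G,Td\})}\Big\}.
\]
\end{thm}
\begin{proof}
By \eqref{eq:linear}, $e^*\lesssim\ell^*$. Put $Q'=B+\min\{G,Td\}$. Every protocol satisfies \eqref{eq:G} with $Td(\lambda-\tau)$ in place of $G$. Since $\Lambda\lesssim L$, \textbf{Theorem \ref{thm:fisher}} gives $\bar J\lesssim\min\{TN,LQ'\}+N$. \textbf{Lemma \ref{lm:trees}}(b) with $m'=1$, together with $N/n\ge d/2$, gives the lower bound on $e^*$.

For the upper bound on $\ell^*$, use \textbf{Lemma \ref{lm:packets}} with $k=K$. Send either $\lfloor cB/d\rfloor$ packets as updates or $\min\{T,\lfloor G/(d(\lambda-\tau))\rfloor\}$ packets as features, whichever is more. If this number $t$ is positive, then $td\gtrsim Q'$. If it is zero, then $Q'\lesssim d$ and $N^2/(LQ')\gtrsim d$. The trivial bound $\ell\le d$ completes the proof.
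\end{proof}

For a codec in service, excess distortion is both the loss to be minimized and the source of information. A good codec therefore slows its own training. The same mechanism gives regret lower bounds in adaptive linear control \cite{ziemann}.

\begin{thm}\label{thm:regret}
Under \emph{\textbf{Assumption \ref{as:size}}}, for all $B\ge0$,
\[
\mathrm{Reg}^*(B)\asymp N\log\Big(1+\frac Tn\Big)+\min\Big\{Td,\ N\sqrt{\frac TL},\ \frac{TN^2}{LB}\Big\}.
\]
\end{thm}
\begin{proof}
\emph{Lower bound.} Let an online protocol have worst-case regret $R<\infty$. The transcript before client $k$ is independent of $X_k$. So the case $B=0$ of \textbf{Lemma \ref{lm:budget}} applies to the features of each client, and gives $0\le g_k\lesssim e_k$. Summing over $k$ shows that the protocol is $(CR,B)$-admissible.

Let $J_k$ be the Fisher information of the transcript before client $k$. Then $J_k\le J\lesssim L(R+B)+N$ by \textbf{Theorem \ref{thm:fisher}}, and also $J_k\le\nu(k-1)mN$. Apply \textbf{Lemma \ref{lm:trees}}(b) with $m'=m$ to each client, and sum. The two bounds on $J_k$ give
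\[
R\gtrsim\frac{TN^2}{L(R+B)+Nn},\qquad R\gtrsim\sum_{k=1}^K\frac{mN}{(k-1)m+n}\ge N\log\Big(1+\frac Tn\Big).
\]
The first inequality gives one of the three terms of the minimum, according to whether $Nn$, $LR$ or $LB$ is largest.

\emph{Upper bound.} Note that $md\lesssim N\log(1+T/n)$. The reconstruction $\hat X_k=0$ has regret $O(Td)$.

For the second term, put $k=\lceil\frac N{md}\sqrt{T/L}\rceil$. If $k>K$, the first term is smaller. Otherwise, the first $k$ clients fill all their features with packets, and the others use the linear codec for the resulting $\hat P$. By \textbf{Lemma \ref{lm:packets}}, \eqref{eq:linear} and $Ld\lesssim N$, the regret is
\[
O\big(mkd+TN^2/(Ldmk)\big)=O\big(md+N\sqrt{T/L}\big).
\]

For the third term, every client uses the linear codec for the current estimate. Each of the first $k_0=\lfloor cB/(dt_0)\rfloor$ clients then sends $t_0=\lceil mN/(Ld)\rceil\asymp mN/(Ld)$ packets as updates. If $k_0=0$, then $N^2/(LB)\gtrsim N/m\gtrsim d$, and the first scheme suffices. Otherwise, by \textbf{Lemma \ref{lm:packets}}, the expected error after $k$ clients is at most a constant times
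\[
\min\Big\{d,\frac N{mk}\Big\}+\frac N{mk_0}\lesssim\frac N{n+m(k+1)}+\frac{N^2}{LB}.
\]
Multiply by $m$ and sum over $k=0,\dots,K-1$.
\end{proof}

With features alone and $T\ge n^2/L$, the regret is thus of order $N\sqrt{T/L}$. With unlimited updates it is of order $N\log(1+T/n)$, and updates begin to help only when $B$ exceeds the order $N\sqrt{T/L}$. If $\log K>L$, the lower bounds in \textbf{Theorems \ref{thm:rate}} and \textbf{\ref{thm:regret}} hold with $L+\log K$ in place of $L$, by the same proofs.

\textbf{Cleaner Features at the PS.}\quad In \cite{fedsfr}, the PS receives the features without channel noise. If the precision is infinite and the encoder is unrestricted, no bound of our kind can hold, since an update fits in the low-order digits. Finite precision can be treated as follows. Suppose that each client speaks once, sending a feature block $W_k$ and then an update. The PS observes $W_k$ as $Y_k'$, at $\omega\ge1$ times the operating signal-to-noise ratio (SNR). Let $g_k$ be the excess distortion of the semantic part, given the earlier transcript $\Pi_k$ and the output $Y_k$ at the operating SNR. Mutual information is concave in the SNR \cite{guo}, so
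\[
I(Z_k;Y_k'\mid A_k,\Pi_k)\le\omega I(W_k;Y_k\mid A_k,\Pi_k)=\omega\big[I(W_k;Y_k\mid\Pi_k)-I(A_k;Y_k\mid\Pi_k)\big]\le\frac{\omega g_k}{2\tau},
\]
where the last step is as in \textbf{Lemma \ref{lm:budget}}. By the chain rule, $I(Z;\Pi\mid A)\le B+\omega\sum_kg_k/(2\tau)$, and \textbf{Theorem \ref{thm:fisher}} holds with this value of $Q$.

\section{General Sources and Channels}
In this section, we show that the information bound does not depend on Gaussianity. The images have an arbitrary law $\mu$, and $\rho$ is a finite nonnegative distortion measure. Each feature is one use of a memoryless channel, of capacity $\mathsf C$ under its cost constraint. Protocols are otherwise as before, and $D^*$ is the Shannon limit.

\begin{assume}\label{as:dual}
There are $s>0$ and a function $\varphi$ with $\int\varphi\,\mathrm d\mu=\mathsf C+sD^*$ such that, for all $\hat x$,
\[
W(\hat x)=\int e^{\varphi(x)-s\rho(x,\hat x)}\,\mu(\mathrm dx)\le1 .
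\]
\end{assume}

This says that the dual form of the rate-distortion problem \cite{csiszar} has a solution, with slope $-s$. Define the backward channel $\mu_{\hat x}(\mathrm dx)=e^{\varphi(x)-s\rho(x,\hat x)}\mu(\mathrm dx)/W(\hat x)$. Let $h$ be a vector-valued function with $\|h\|\le1$ and $\int h\,\mathrm d\mu=0$, and put $\bar h(\hat x)=\int h\,\mathrm d\mu_{\hat x}$. For example, $h$ may be the score of a distribution shift, or a centered and clipped gradient of a neural codec. We call $h$ \emph{$\beta$-blind} if $\|\bar h(\hat x)\|^2\le\beta\log(1/W(\hat x))$ for all $\hat x$.

\begin{thm}\label{thm:general}
Under \emph{\textbf{Assumption \ref{as:dual}}}, let $\hat x_i$, $i\in\cF$, be any reconstructions from $\Pi$, and put $e=\sum_{i\in\cF}\E\rho(x_i,\hat x_i)-FD^*$. Let $S_k$ be the sum of $h$ over the $m$ images of client $k$. Then
\[
\sum_k\E\Big\|\E[S_k\mid\Pi]-\sum_{i\in\cF_k}\bar h(\hat x_i)\Big\|^2\le2m(B+se).
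\]
If $h$ is a $\beta$-blind score, the Fisher information of the transcript at $\mu$ satisfies $J\le\max\{4,2\beta\}\,m(B+se)$.
\end{thm}
\begin{proof}
We use the comparison with the backward channel from \cite{schieler,kostina}, without normalizing by the blocklength. Let $\mathcal K_k$ be the divergence of the posterior of $X_k$ given $\Pi$ from the product measure whose factors are $\mu_{\hat x_i}$ for $i\in\cF_k$ and $\mu$ otherwise. The posterior of $X$ is a product over the clients. As in \textbf{Lemma \ref{lm:budget}}, concavity of the capacity-cost function gives $I(X;\Pi)\le B+F\mathsf C$. Expanding the log-likelihood ratios, we obtain
\begin{equation}\label{eq:identity}
\sum_k\E\mathcal K_k+\sum_{i\in\cF}\E\log\frac1{W(\hat x_i)}=I(X;\Pi)-F(\mathsf C+sD^*)+s(FD^*+e)\le B+se .
\end{equation}
All terms on the left are nonnegative. Under the product measure, $S_k$ has mean $\sum_{i\in\cF_k}\bar h(\hat x_i)$. By Hoeffding's lemma, it is sub-Gaussian in every direction with variance proxy $m$. The Donsker--Varadhan inequality then gives
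\[
\Big\|\E[S_k\mid\Pi]-\sum_{i\in\cF_k}\bar h(\hat x_i)\Big\|^2\le2m\mathcal K_k,
\]
which proves the first claim. For blind $h$, it follows that
\[
\|\E[S_k\mid\Pi]\|^2\le4m\mathcal K_k+2m\beta\sum_{i\in\cF_k}\log\frac1{W(\hat x_i)}.
\]
The second claim follows from \eqref{eq:identity} and \eqref{eq:orth}, whose proof did not use Gaussianity.
\end{proof}

Thus, up to the budget $B+se$, the PS knows no more about a local gradient than a fixed function of the decoded images predicts. Some condition such as blindness is necessary for the second claim, since the optimal test channel itself has $e=0$ and $J=F\,\E\|\bar h(\hat x)\|^2$. The following corollary gives a large class of blind shifts.

\begin{cor}
Let $x=(a,z)$, with squared error. Suppose that $a$ has any law that satisfies \emph{\textbf{Assumption \ref{as:dual}}}. Suppose that $z$ is independent of $a$, centered and sub-Gaussian with variance proxy $\sigma^2<1/(2s)$. Then $x$ satisfies \emph{\textbf{Assumption \ref{as:dual}}}, and every $h$ with $\|h\|\le1$ and $\E[h\mid a]=0$ is $\beta$-blind with $\beta=4s\sigma^2/(1-2s\sigma^2)$.
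\end{cor}
\begin{proof}
Add $s\|z\|^2$ to the function $\varphi$ of $a$, and add $\E\|z\|^2$ to its Shannon limit. Put $\eta=\log\E e^{2s\langle z,\hat z\rangle}\le2s^2\sigma^2\|\hat z\|^2$. Then
\[
\log(1/W(\hat x))\ge s\|\hat z\|^2-\eta\ge s(1-2s\sigma^2)\|\hat z\|^2\ge0 .
\]
By weak duality, the new $D^*$, which $\hat z=0$ attains, is the Shannon limit of $x$. The backward channel is a product over $a$ and $z$, and the divergence of the law of $z$ from its second factor is $\eta$. Since $\E[h\mid a]=0$, Pinsker's inequality gives $\|\bar h(\hat x)\|^2\le2\eta\le4s^2\sigma^2\|\hat z\|^2$.
\end{proof}

These shifts change how the discarded part of an image depends on the transmitted part. They include nonlinear bending of the mean of $z$ given $a$, which is a change that the decoder needs to learn.

\section{Conclusion}
In this paper, we determined the value of semantic features for training the codec that produces them. For a spiked Gaussian source, this value is set by their excess distortion and not by their number. Asymptotically, the exchange rate is exactly $2\tau$ per nat, and separate coding of images and gradients is optimal. Training a codec only on its own traffic raises the regret from logarithmic to square-root order. These results leave room for FR to help while the encoders are still poor, or as a regularizer, which agrees with the early gains reported in \cite{fedsfr}. Our matching bounds assume identically distributed clients, an outdated codec to start from, and $m\le n$, and the exact constant concerns the subspace error. For general sources we proved only the converse.

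\end{document}
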